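# How Many Trees Does a Bayesian Forest Need? Posterior Concentration with Many Active Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ročková and van der Pas proved that Bayesian trees and forests both recover an $\alpha$-Hölder function of $q\lesssim\sqrt{\log n}$ covariates at the rate $n^{-\alpha/(2\alpha+q)}$, up to logarithms. We ask how far $q$ can grow, and find that the answer depends on the number of trees $T$. We work with their priors, independent uniform covariates, and the unit Euclidean Hölder ball with $\alpha\le1$. Suppose that $\alpha$ is fixed, $q\to\infty$, and there are at most $\exp(n^{1/4})$ candidate covariates. Then (a) a bounded number of trees is uniformly consistent if and only if $q=o(\log n)$, and (b) a forest with a geometric prior on $T$ is uniformly consistent if and only if $q=n^{o(1)}$, and is minimax up to constants when $q\ge\log\log n$. Moreover, (c) for a prescribed $T\le\min(e^q,n^{1/8})$, the exact worst-case rate is $(\log T)^{-\alpha/2}n^{-\alpha/(2\alpha+q)}$ when $q\le\log n\le T$, and $(1+\log T/\log q)^{-\alpha/2}$ when $q\ge\log^3n$. The lower bounds rest on constructions of Lipschitz functions that no sum of $T$ trees can approximate, however much the trees cancel one another.

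## 1. Regression with Many Active Covariates

Bayesian CART [8] fits one regression tree, while BART [7] fits a sum of trees. We study what is gained by summing, in the model

$$Y_i=f_0(x_i)+\xi_i,\qquad \xi_i\overset{iid}\sim N(0,1),\qquad 1\le i\le n. \tag{1.1}$$

The $x_i$ are independent and uniform on $[0,1]^p$, $p\ge2$, and independent of the noise. For $0<\alpha\le1$ and $1\le q\le p$, the truth belongs to the class $\mathcal H(\alpha,q)$ of functions that depend on at most $q$ coordinates and satisfy

$$\|f\|_\infty\le1,\qquad |f(x)-f(y)|\le|x-y|^\alpha,$$

where $|\cdot|$ is the Euclidean norm.

This is the first regime of Ročková and van der Pas [18]. For regular fixed designs, they obtained the rate $n^{-\alpha/(2\alpha+q)}\log^{1/2}n$ for trees when $q\lesssim\log^{1/2}n$, and the rate $n^{-\alpha/(2\alpha+q)}\log n$ for forests. They noted that these rates do not distinguish trees from forests. They also suggested that a prior on the number of trees is useful only for additive truths.

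Their theory has been extended to the original BART prior [17], to soft trees [12], and to anisotropic and piecewise smooth functions [10]. A bound of the form $n^{-\alpha/(2\alpha+q)}\log^cn$, however, is uninformative once $q\gg\log n/\log\log n$. Recent rates for ensembles whose exponents do not depend on the dimension [11, 15] require mixed derivatives, which we do not assume.

Two earlier results are closest to ours. Tan, Agarwal and Yu [19] proved lower bounds for honest single trees on additive models. Applied to a normalized linear function, their bound already shows that such a tree fails when $q\gtrsim\log n$. Bizeul and Klartag [1] showed that polynomial estimators learn Lipschitz functions under Gaussian and uniform designs with squared $L_2$ error of order $\log q/\log n$, and that this is minimax when $q^5\le n\le e^{c\sqrt q\log q}$. Neither paper treats sums of trees. Lower bounds for one-dimensional Bayesian CART in the supremum norm appear in [5].

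### 1.1. Our Contributions

The table gives the worst-case posterior rates that we prove under (1.1), for the priors of [18]. Each entry is both an upper and a lower bound, with constants free of $n,p,q,T$ and $\alpha$. It assumes $\log p\le n^{1/4}$ and, in the middle row, $T\le\min(e^q,n^{1/8})$.

| Prior | $\log\log n\le q\le\log n$ | $q\ge\log^3n$ |
|---|---|---|
| One tree | $n^{-\alpha/(2\alpha+q)}$ | $1$ |
| $T$ trees | $(\log T)^{-\alpha/2}\,n^{-\alpha/(2\alpha+q)}$, if $T\ge\log n$ | $(1+\log T/\log q)^{-\alpha/2}$ |
| Geometric $T$ (minimax) | $q^{-\alpha/2}\,n^{-\alpha/(2\alpha+q)}$ | $(1+\log n/\log q)^{-\alpha/2}$ |

Forests therefore outperform trees without any additive structure or extra smoothness. The prior on $T$ extends consistency from $q=o(\log n)$ to $q=n^{o(1)}$.

The main new results are the lower bounds in the middle row. For $\log\log n\le q<\log^3n$, the pairs $(q,T)$ not covered by that row have upper and lower bounds within a factor of order $(\log\log n)^{\alpha/2}$.

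### 1.2. Notation

We write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. The norm $\|\cdot\|_2$ and unmarked integrals refer to Lebesgue measure on the cube. We set $\operatorname{sgn}0=1$ and $\tau(t)=\max\{-1,\min(t,1)\}$. The Euclidean Lipschitz constant of $F$ is $\operatorname{Lip}(F)$.

The quantities $p,q,T,\alpha$ may vary with $n$, and $n$ is always large. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend at most on the hyperparameters of the prior. Throughout,

$$h_n=\Big(\frac{\log n}{n}\Big)^{1/(2\alpha+q)},\qquad b_n=\log\Big(e+\frac q{\log n}\Big),\qquad T^*=\big\lfloor\min(e^q,n^{1/8})\big\rfloor,$$

$$\varepsilon_n(T)=h_n^\alpha\Big(1+\frac{\log T}{b_n}\Big)^{-\alpha/2},\qquad s_n=\min\Big\{1,\sqrt{q\log p/n}\Big\}.$$

### 1.3. Outline

Section 2 describes the priors and reduces posterior statements to approximation. Section 3 states the approximation results. Sections 4 and 5 treat trees and forests, and Section 6 is a discussion. The proofs are in Sections 7–11.

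## 2. Background

Fix $a,\lambda,C_T>0$ and $c_0\ge1$. The prior $\Pi_T$ on sums of $T$ trees is defined as in [18].

1. Draw $s\in\{0,\dots,p\}$ with probability proportional to $(c_0p^a)^{-s}$, and then a uniform set $S$ of $s$ coordinates.
2. Draw tree sizes $K^1,\dots,K^T$ independently from the Poisson$(\lambda/T)$ law conditioned to be positive.
3. Draw tree $t$ uniformly among the valid trees with $K^t$ leaves. A valid tree splits at observed values, has a design point in every leaf, and uses exactly the coordinates in $S$.
4. Draw independent $N(0,1/T)$ step heights.

Draws for which no valid tree exists are discarded. We do not renormalize, since that would not change the posterior. The proofs also apply if trees may use only part of $S$.

The spike-and-tree prior is $\Pi_1$. The forest prior is $\Pi_\star=\sum_T\pi(T)\Pi_T$ with $\pi(T)\propto e^{-C_TT}$.

We say that a posterior *concentrates at rate* $r_n$ if, for every $M_n\to\infty$,

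$$\sup_{f_0\in\mathcal H(\alpha,q)}E_{f_0}\Pi(\|f-f_0\|_n>M_nr_n\mid\text{data})\to0.$$

We call $r_n$ a *lower bound* if there are nonrandom $f_0=f_{0,n}\in\mathcal H(\alpha,q)$ such that

$$E_{f_0}\Pi(\|f-f_0\|_n<cr_n\mid\text{data})\to0.$$

Let $\mathcal F(u)$ consist of all forests, with arbitrary thresholds, that have at most $u/\log n$ splits in total and use at most $u/\log p$ coordinates. The first lemma is a version of the prior mass argument of [9].

**Lemma 2.1.** *There is a constant $A$ with the following property. Fix the design, let $\Pi$ be $\Pi_T$ or $\Pi_\star$, and let $n^{1/4}\le n\delta^2\le n^{3/2}$. If $\Pi(\|f-f_0\|_n\le\delta)\ge e^{-n\delta^2}$, then*

$$E_{f_0}\Pi\big(f\notin\mathcal F(An\delta^2)\ \text{ or }\ \|f-f_0\|_n>A\delta\mid\text{data}\big)\le4e^{-n\delta^2}.$$

For lower bounds we measure how often a forest has the wrong sign. Put

$$\Gamma(F,f)=\int\big(|F|-F\operatorname{sgn}f\big).$$

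Since the integrand is bounded, this quantity transfers to the sample even when the step heights are very large.

**Lemma 2.2.** *There is $\kappa_0>0$ with the following property. Let $\|F\|_\infty\le1$, $n^{-3/8}\le\eta\le\kappa_0$ and $f_0=\eta F$. Under any of the above priors, the expected posterior probability of*

$$f\in\mathcal F(4An\eta^2)\quad\text{and}\quad\|f-f_0\|_n\ge\tfrac\eta2\big\{\Gamma(F,f)-\tfrac1{20}\big\}$$

*tends to one.*

Both lemmas are proved in Section 11. The use of prior mass estimates for posterior lower bounds goes back to Castillo [4].

We use standard concentration and empirical process inequalities [2, 20]. Two of them recur.

- **(S)** A $D$-dimensional space of functions produces at most $(M+1)^D$ sign vectors on $M$ points.
- **(M)** The maximum of $N$ centered sub-Gaussian variables with variance proxy $\sigma^2$ has mean at most $\sigma\sqrt{2\log N}$.

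## 3. On Sums of Recursive Partitions

### 3.1. What $T$ Trees Can Approximate

**Lemma 3.1.** *Let $f\in\mathcal H(\alpha,q)$, let $m\ge1$ and $k\ge0$ be integers, let $0<\theta\le1/4$, and let $T\ge\theta^{-2k}$. There is a sum $f^*$ of $T$ trees on the $q$ active coordinates, with $N\le3Tm^qe^{2\theta q}$ leaves in total, whose squared step heights sum to at most $N$, such that*

$$\|f-f^*\|_2\le2\big(m\sqrt{k+1}\big)^{-\alpha}.$$

The proof uses the tensor decomposition behind sparse grids [3] and a low-degree truncation in the spirit of [1, 13]. It replaces the cell diameters of [18] by the Poincaré inequality.

### 3.2. What They Cannot Approximate

Let $\mathcal G(T,K)$ be the set of sums of $T$ functions, each constant on the cells of a partition of $[0,1]^p$ into at most $K$ boxes. The heights are unrestricted.

**Definition 3.1.** A function $F$ *resists* $\mathcal G(T,K)$ if it depends only on $x_1,\dots,x_q$, satisfies $\|F\|_\infty\le1$, and has $\Gamma(F,f)\ge1/10$ for every $f\in\mathcal G(T,K)$.

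**Lemma 3.2.** *For all $q,K\ge1$, some $F$ with $\operatorname{Lip}(F)\le200K^{1/q}$ resists $\mathcal G(1,K)$.*

Passing to the global partition gives $\mathcal G(T,K)\subset\mathcal G(1,K^T)$, but this loses too much when $T$ is large. Nor is it enough to show that each tree is weakly correlated with $F$, because trees with large heights can nearly cancel. The next two lemmas allow for such cancellation.

**Lemma 3.3.** *If $\log\log n\le q\le\log n$, $T\le e^q$ and $1\le K\le n$, then some $F$ with*

$$\operatorname{Lip}(F)\le CK^{1/q}\sqrt{\log(T\log n)}$$

*resists $\mathcal G(T,K)$.*

**Lemma 3.4.** *If $q\ge\log^3n$ and $T\le n$, then some $F$ with*

$$\operatorname{Lip}(F)\le C\sqrt{1+\log T/\log q}$$

*resists $\mathcal G(T,n)$.*

Both proofs find finite sets on which $F$ looks random while the forest has few degrees of freedom, and then count sign vectors as in [21]. In Lemma 3.3, $F$ oscillates quickly in only a few directions, and these directions are determined by a label that no large box can predict. This borrows from the address functions of Boolean complexity [16] and from random ball carving [6]. Lemma 3.4 is a relative of the random restriction method [16].

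**Remark 3.1.** These lemmas do not involve a prior. If $F$ resists a class, then $\int|f-\eta F|\ge\eta/20$ for every member $f$ and every $\eta>0$. Hence, for $q\ge\log^3n$ and $T\le n$, every method that returns a sum of $T$ trees with at most $n$ leaves each has worst-case $L_1$ error $\gtrsim(1+\log T/\log q)^{-\alpha/2}$. This includes boosting and random forests.

## 4. The Exact Rate for Single Trees

**Theorem 4.1.** *Under (1.1), for all $1\le q\le p$ and $0<\alpha\le1$, the posterior of $\Pi_1$ concentrates at rate $h_n^\alpha+s_n$, and $h_n^\alpha$ is a lower bound.*

For this design, the factor $\log^{1/2}n$ of [18] thus improves to $(\log n)^{\alpha/(2\alpha+q)}$ and no further. No restriction on $q$ is needed.

**Remark 4.1.** The term $s_n$ is the usual cost of variable selection [22]. If $\log p\le n^{1/4}$, then $s_n\lesssim\varepsilon_n(T)$ for all $q$ and all $T\le T^*$. Indeed,

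$$n\varepsilon_n^2(T)\ge n^{1/3}/(1+\log n) \tag{4.1}$$

settles $q\le\log n$. For $\log n<q\le\sqrt n$ we have $\varepsilon_n^2(T)\gtrsim1/\log n$. For $q>\sqrt n$ we have $\varepsilon_n(T)\asymp1$.

## 5. Tree Ensembles

### 5.1. A Prescribed Number of Trees

**Theorem 5.1.** *Assume (1.1), $0<\alpha\le1$ and $1\le T\le T^*$. The posterior of $\Pi_T$ concentrates at rate $\varepsilon_n(T)+s_n$. Moreover:*

*(i) if $q\ge\log\log n$, then $h_n^\alpha\{\log(T\log n)\}^{-\alpha/2}$ is a lower bound;*

*(ii) if $q\ge\log^3n$, then $\varepsilon_n(T)$ is a lower bound.*

The bound in (i) has the order of $\varepsilon_n(T)$ when $q\le\log n\le T$. For any $q<\log^3n$ it loses at most a factor of order $(\log\log n)^{\alpha/2}$, because

$$\frac{\log(T\log n)}{1+\log T/b_n}\le b_n+\log\log n\lesssim\log\log n .$$

### 5.2. A Prior on the Number of Trees

**Theorem 5.2.** *Under (1.1), for all $1\le q\le p$ and $0<\alpha\le1$, the posterior of $\Pi_\star$ concentrates at rate $\varepsilon_n(T^*)+s_n$.*

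The prior does not depend on $q$ or $\alpha$. The following benchmark shows that its rate is optimal up to constants when $q\ge\log\log n$ and $\log p\le n^{1/4}$. It is the analogue of the lower bound in [1] for our loss and range of parameters.

**Proposition 5.1.** *Put $\rho_n=\varepsilon_n(T^*)(\log n)^{-\alpha/(2\alpha+q)}$. Under (1.1), every estimator $\hat f$, possibly randomized, satisfies*

$$\sup_{f_0\in\mathcal H(\alpha,q)}P_{f_0}(\|\hat f-f_0\|_n>c\rho_n)\ge1/32.$$

Call a posterior *uniformly consistent* if it concentrates at some rate tending to zero.

**Corollary 5.1.** *Assume (1.1). Fix $\alpha$, and let $q\to\infty$ and $\log p\le n^{1/4}$.*

*(a) For bounded $T$, the posterior of $\Pi_T$ is uniformly consistent if and only if $q=o(\log n)$.*

*(b) For $q\ge\log^3n$ and $T\le n^{1/8}$, it is uniformly consistent if and only if $\log q=o(\log T)$.*

*(c) The posterior of $\Pi_\star$ is uniformly consistent if and only if $\log q=o(\log n)$. Beyond this range no method is.*

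*Proof.* Everything except necessity in (a) follows from the rates above and Remark 4.1. Suppose that $T$ is bounded and $q/\log n$ stays away from zero along a subsequence. Lemma 3.2 with $K=n^T$ gives an $F$ with bounded Lipschitz constant that resists $\mathcal G(T,n)$. Apply Lemma 2.2 with a small constant $\eta$. ∎

By (b), no number of trees polynomial in $q$ is enough in that range. By Theorem 5.1, the minimax rate requires $\log T\gtrsim q$ when $\log\log n\ll q\le\log n$, and $\log T\gtrsim\log n$ when $\log^3n\le q=n^{o(1)}$.

## 6. Discussion

In the range $q\lesssim\sqrt{\log n}$, forests gain a factor $q^{\alpha/2}$ over trees. This factor fits inside the logarithms of [18], so there is no conflict with their theorems. For larger $q$, the number of trees decides whether the posterior is consistent at all.

It matters that $f_0$ is fixed before the design is drawn. If $q\ge3\log n/\log\log n$, the Euclidean unit ball has volume $o(1/n)$. In the active coordinates, all but $o_P(n)$ design points are then at distance at least one from all the others. Arbitrary values in $[0,1]$ at these points extend to a member of $\mathcal H(\alpha,q)$. No method could therefore be consistent against a truth chosen after the design.

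We have not removed the $\log\log n$ gap in Theorem 5.1. For forests with $q<\log\log n$, our only lower bound is Proposition 5.1. We also do not give upper bounds for a prescribed $T>T^*$, or treat dependent covariates or computation.

## 7. Proof of Theorems 4.1, 5.1 and 5.2

### 7.1. Prior Mass

The event that $S=\emptyset$ and every tree has one leaf has probability at least $(1-2^{-a})e^{-\lambda}$. On this event $f$ is an $N(0,1)$ constant. Each prior therefore satisfies

$$\Pi(\|f\|_\infty\le1/n)\ge c/n. \tag{7.1}$$

Now let $f^*$ be as in Lemma 3.1, and suppose $2qN\le n$. We claim that, for almost every design and for $\Pi=\Pi_T$ or $\Pi_\star$,

$$-\log\Pi(\|f-f^*\|_n\le1/n)\le C(q\log p+qTN\log n). \tag{7.2}$$

To make the trees valid, remove the splits that create a child without design points, and move the other thresholds to observed values. Then, for each active coordinate that a tree does not use, split a leaf containing at least two design points along that coordinate. Give both children the old height. The values of $f^*$ on the design are unchanged. The new forest has $N'\le N+qT\le2qN$ leaves, and its squared heights sum to at most $(q+1)N$.

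The active set has prior probability at least $c(c_0p^{a+1})^{-q}$. The tree sizes have probability at least $e^{-\lambda}\{\lambda/(Tn)\}^{N'}$. There are at most $(4qn)^K$ valid trees with $K$ leaves. A Gaussian height falls within $1/(nT)$ of a target $\beta$ with probability at least $cn^{-2}e^{-T\beta^2}$. Finally, $\pi(T)\ge ce^{-C_TT}$. Multiplying these bounds gives (7.2).

### 7.2. Upper Bounds

Take $T=1$ for Theorem 4.1 and $T=T^*$ for Theorem 5.2. Apply Lemma 3.1 with

$$\theta=\frac1{16}\min\Big(1,\frac{\log n}q\Big),\qquad k=\Big\lfloor\frac{\log T}{2\log(1/\theta)}\Big\rfloor,\qquad m=\max\{1,\lfloor e^{-5}/h_n\rfloor\}.$$

Since $\log(1/\theta)\le4b_n$, we have $k+1\gtrsim1+\log T/b_n$. Hence $\|f_0-f^*\|_2\lesssim\varepsilon_n(T)$.

If $h_n\le e^{-5}$, then $T\le e^q$ gives

$$qTN\le3q\,e^{2q-5q+q/8}h_n^{-q}\lesssim h_n^{-q}/(1+q).$$

The first inequality also gives $2qN\le h_n^{-q}\le n$. As $h_n^{-q}\log n=nh_n^{2\alpha}$ and $\log T/b_n\le q$, it follows that $qTN\log n\lesssim n\varepsilon_n^2(T)$.

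If $h_n>e^{-5}$ and $k\ge1$, then $m=1$ and $1/\theta\le T^{1/2}$. Thus $q\le n^{1/16}\log n$ and $qTN\le n^{1/2}$, while $n\varepsilon_n^2(T)\gtrsim n/\log n$. The same conclusion holds.

If $h_n>e^{-5}$ and $k=0$, or if $s_n=1$, the claimed rate is of constant order. In these cases we take $f^*=0$ and use (7.1).

In all cases, with $r_n=\varepsilon_n(T)+s_n$,

$$E\|f_0-f^*\|_n^2\le Cr_n^2,\qquad \Pi(\|f-f^*\|_n\le1/n)\ge e^{-Cnr_n^2}.$$

We may assume $M_n\le\log n$. Put $\delta=M_nr_n/A$, which is in the range of Lemma 2.1 by (4.1). By Markov's inequality, $\|f_0-f^*\|_n\le\delta/2$ with probability tending to one, uniformly in $f_0$. On this event Lemma 2.1 applies.

### 7.3. Lower Bounds

If $\|F\|_\infty\le1$ and $\operatorname{Lip}(F)\le\Lambda$ with $\Lambda\ge1$, then

$$|F(x)-F(y)|\le2(\Lambda|x-y|)^\alpha. \tag{7.3}$$

For a resisting $F$, take $f_0=\eta F$ with $\eta=\kappa\Lambda^{-\alpha}$, where $\kappa\le\min(\kappa_0,1/2)$ and $4A\kappa^2\le1/2$. Then $f_0\in\mathcal H(\alpha,q)$. In each case below, $\eta\ge n^{-3/8}$.

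For Theorem 4.1, use Lemma 3.2 with $K=h_n^{-q}$ and $\Lambda=200/h_n$. For Theorem 5.1(i) with $q\le\log n$, use Lemma 3.3 with the same $K$ and $\Lambda=Ch_n^{-1}\sqrt{\log(T\log n)}$. In both cases a forest in $\mathcal F(4An\eta^2)$ has at most $4A\kappa^2K\le K-1$ splits. The posterior therefore concentrates on $\mathcal G(T,K)$, and Lemma 2.2 gives $\|f-f_0\|_n\ge\eta/40$.

For $q>\log n$, part (i) follows by using only $\lfloor\log n\rfloor$ coordinates, which changes $h_n$ by a bounded factor.

For part (ii), use Lemma 3.4. Valid trees have at most $n$ leaves, and in this range $h_n\asymp1$ and $b_n\asymp\log q$. ∎

## 8. Proof of Lemmas 3.1 and 3.2

### 8.1. Lemma 3.1

We work on $[0,1]^q$. Put $w=(m\sqrt{k+1})^{-1}$ and

$$g(x)=\inf_y\{f(y)+w^{\alpha-1}|x-y|\}.$$

Then $\operatorname{Lip}(g)\le w^{\alpha-1}$. Since $t^\alpha\le w^\alpha+w^{\alpha-1}t$ for $t\ge0$, we also have $0\le f-g\le w^\alpha$.

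Let $Q_l$ average a univariate function over $m2^l$ equal intervals. Put $D_0=Q_0$ and $D_l=Q_l-Q_{l-1}$. The operators $D_{\mathbf l}=\bigotimes_jD_{l_j}$, for $\mathbf l\in\{0,1,\dots\}^q$, are mutually orthogonal projections that sum to the identity. The Poincaré inequality on an interval gives

$$\sum_{\mathbf l:\,l_j>l}\|D_{\mathbf l}g\|_2^2\le(\pi m2^l)^{-2}\|\partial_jg\|_2^2.$$

Summing over $l\ge0$ and $j$, we obtain

$$\sum_{\mathbf l}|\mathbf l|_1\|D_{\mathbf l}g\|_2^2\le\frac{4\operatorname{Lip}(g)^2}{3\pi^2m^2}. \tag{8.1}$$

Draw independent nonnegative integers $L^t_j$ with $P(L^t_j\ge l)=\theta^l$. Tree $t$ is the regular grid with $m2^{L^t_j}$ intervals along coordinate $j$. Because $E2^{L_j^t}\le1+2\theta$, the expected total number of leaves is at most $Tm^qe^{2\theta q}$.

Say that tree $t$ *covers* $\mathbf l$ if $L_j^t\ge l_j$ for all $j$. The probability that no tree covers $\mathbf l$ is

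$$(1-\theta^{|\mathbf l|_1})^T\le|\mathbf l|_1/(k+1).$$

This is clear for $\mathbf l=0$ and for $|\mathbf l|_1>k$. Otherwise the left side is at most $\exp(-\theta^{-k})\le1/(k+1)$.

Let $Q$ be the sum of the covered projections. By (8.1), $E\|g-Qg\|_2^2\le w^{2\alpha}/7$. By Markov's inequality, some realization has both $\|g-Qg\|_2\le w^\alpha$ and $N\le3Tm^qe^{2\theta q}$. For this realization, $f^*=Qf$ has error at most $2w^\alpha$.

Assign each covered term $D_{\mathbf l}f$ to one tree that covers it. The function carried by tree $t$ has $L_2$ norm at most one, and its $K^t$ cells have equal volume. Its squared heights therefore sum to at most $K^t$. ∎

### 8.2. Lemma 3.2

Put $h=(10K)^{-1/q}$, $\omega=20/(h\sqrt q)$ and

$$F(x)=\sin\Big(\omega\sum_{j\le q}x_j+\vartheta\Big).$$

Then $\operatorname{Lip}(F)\le20/h\le200K^{1/q}$. By averaging over $\vartheta$, we may choose it so that $\int|F|\ge2/\pi$.

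In a partition into at most $K$ boxes, those of volume below $h^q$ have total volume at most $1/10$. Any other box, with sides $w_j$, has $\sum_{j\le q}w_j^2\ge qh^2$ by the arithmetic–geometric mean inequality. Since $|\sin t/t|\le(1+t^2/3)^{-1/2}$, the mean of $F$ over this box is at most

$$\prod_{j\le q}(1+\omega^2w_j^2/12)^{-1/2}\le(1+400/12)^{-1/2}<0.18$$

in absolute value. Hence $\Gamma(F,f)\ge2/\pi-0.1-0.18>1/10$. ∎

## 9. Proof of Lemma 3.3

We start with a device that turns a Gaussian field into a Lipschitz function. It is used again in Sections 10 and 11.

**Lemma 9.1.** *Let $G$ be a continuous centered Gaussian field on $\mathbb R^d$ with*

$$E(G(x)-G(y))^2\le\sum_ja_j^2(x_j-y_j)^2,$$

*and put $R^2=\sum_ja_j^2$. There is a function $\tilde G$, determined by $G$, with $|\tilde G|\le1$ and $\operatorname{Lip}(\tilde G)\le400R$, such that for every $x$*

$$E|\tilde G(x)-\tau(G(x))|\le1/200,\qquad E|\tilde G(x)-\tau(G(x))|^2\le1/100.$$

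*Proof.* Set $\tilde G(x)=\inf_y\{\tau(G(y))+400R|x-y|\}$. Only points with $|y-x|\le1/(200R)$ matter, so

$$0\le\tau(G(x))-\tilde G(x)\le\sup_{|y-x|\le1/(200R)}\{G(x)-G(y)\}.$$

The Sudakov–Fernique inequality says that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum. Compare with $\sum_ja_j\zeta_j(x_j-y_j)$, where the $\zeta_j$ are independent standard normals. The expected supremum is then at most $R/(200R)$. The second bound follows because the difference never exceeds 2. ∎

We also use $E|\tau(\zeta)|>0.63$ and $E\zeta\tau(\zeta)>0.68$ for $\zeta\sim N(0,1)$.

Put $k_0=\lceil10\log(T\log n)\rceil$ and $h=2^{-35}K^{-1/q}$. Assume that $q\ge64k_0$; the other case is treated in Section 9.4. Let $B=4^L$ be the largest power of four not exceeding $q/k_0$. Set $k=\lfloor q/B\rfloor$ and $H=Bh$. Then

$$L\ge3,\qquad k_0\le k<4k_0,\qquad 2^k\ge(T\log n)^6.$$

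Choose disjoint blocks $I_1,\dots,I_k\subset\{1,\dots,q\}$ of size $B$. Fewer than $B$ coordinates are left over.

### 9.1. Labels and Lattices

Define a map into the flat torus $(\mathbb R/2^L\mathbb Z)^k$ by

$$Z_i(x)=\frac1{2^Lh}\sum_{j\in I_i}x_j\pmod{2^L}.$$

This map is $1/h$-Lipschitz.

Let $r=\sqrt k/2$, and let $V$ be the fraction of the torus covered by a ball of radius $r$. Then $V\le(\pi e/2)^{k/2}8^{-k}\le1/2$. Choose $N=\lfloor1/(2V)\rfloor$ independent uniform centers $z_\nu$, and put

$$\varphi_\nu(z)=\min\Big\{1,\frac{10k}r\big(r-d(z,z_\nu)\big)_+\Big\},\qquad \psi_\nu=\Big(\varphi_\nu-\max_{\nu'\ne\nu}\varphi_{\nu'}\Big)_+\circ Z.$$

At each point at most one $\psi_\nu$ is positive, and we call that $\nu$ the *label* of the point. Also $\operatorname{Lip}(\psi_\nu)\le40\sqrt k/h$.

A torus ball is the intersection of a Euclidean ball with a concentric cube. Shrinking its radius by the factor $1-1/(10k)$ therefore keeps at least $0.9$ of its volume. Since $NV\in[1/4,1/2]$, for each $x$ some $\psi_\nu(x)$ equals one with probability at least $0.9NV(1-NV)\ge1/6$. We fix centers for which

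$$\sum_\nu\int\psi_\nu\ge1/6. \tag{9.1}$$

Independently for each label and each block, draw disjoint pairs of coordinates from the block, uniformly without replacement. Draw $2^l$ pairs of *level* $l$ for each $0\le l<L$. This uses fewer than $2^{L+1}$ coordinates of the block.

Let $\mathcal L_\nu$ be the lattice generated by the vectors $He_j$, $j\le q$, and by $2^lh(e_u-e_v)$ for the pairs $(u,v)$ of level $l$. Translation by $\mathcal L_\nu$ preserves $Z$, and hence $\psi_\nu$.

Put $t_{\nu j}=2^lh$ if $j$ belongs to a pair of level $l$, and $t_{\nu j}=H$ otherwise. Then

$$\mathcal L_\nu\subset\prod_{j\le q}t_{\nu j}\mathbb Z,\qquad\sum_{j\le q}t_{\nu j}^{-2}\le6k/h^2. \tag{9.2}$$

### 9.2. Most Points Have Many Translates in Their Box

Call a point $x$ with label $\nu$ *lonely* in a box $\Omega\ni x$ if $\Omega$ contains fewer than $2^k$ points of $x+\mathcal L_\nu$. We show that the pairs can be chosen so that, for every partition into at most $K$ boxes,

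$$\operatorname{vol}\{x:\ x\text{ is lonely in its box}\}\le4^{1-q}+2^{1-k}. \tag{9.3}$$

Only the first $q$ coordinates matter, and projecting a box onto them does not decrease its volume. So fix a box $\Omega\subset[0,1]^q$ with sides $w_j$ and volume at least $v=4^{-q}/K$.

Let $r_j(x)$ be the distance from $x_j$ to the nearer endpoint of the $j$th side. For $x$ uniform on $\Omega$, the variables $U_j=2r_j/w_j$ are independent and uniform on $[0,1]$. Markov's inequality for $\prod_jU_j^{-1/2}$ shows that $\prod_jU_j\ge2^{-6q}$ outside a fraction $4^{-q}$ of $\Omega$. At such points,

$$\prod_{j\le q}(r_j/h)\ge2^{26q}. \tag{9.4}$$

The translates of $x$ by $H\mathbb Z^q$ give at least $\prod_j\max(1,r_j/H)$ points of $\Omega$. If $x$ is lonely, this product is below $2^k\le2^q$. A lonely point satisfying (9.4) therefore has $\prod_j\{\min(r_j,H)/h\}\ge2^{25q}$. The leftover coordinates contribute at most $B^B\le2^q$ to this product, since $\log_2B\le k$. Such a point thus belongs to

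$$\Omega'=\Big\{x\in\Omega:\sum_{i\le k}\mu_i(x)\ge24k\Big\},\qquad \mu_i(x)=\frac1B\sum_{j\in I_i}\log_2\frac{\min(r_j,H)}h\le2L.$$

*Step 1: a fixed point of $\Omega'$ is unlikely to be lonely.* Call a pair $(u,v)$ of level $l$ *free* if $r_u,r_v>2^lh$. If the label of $x$ has $W$ free pairs, then $\Omega$ contains at least $2^W$ translates of $x$, because the pairs are disjoint.

Let $\gamma_{il}$ be the fraction of $j\in I_i$ with $r_j>2^lh$. It is nonincreasing in $l$, so

$$\mu_i\le\sum_{0\le l<2L}\gamma_{il}\le2\sum_{0\le l<L}\gamma_{il}.$$

Given the earlier draws, a pair of level $l$ in block $i$ is free with probability at least $y_{il}^2$, where $y_{il}=(\gamma_{il}-2^{1-L})_+$. We have $\sum_{l<L}y_{il}\ge\mu_i/2-1$. By Cauchy–Schwarz, $\sum_{l<L}2^ly_{il}^2\ge\frac12(\sum_{l<L}y_{il})^2$. Consequently,

$$E2^{-W}\le\exp\Big(-\frac12\sum_{i,l}2^ly_{il}^2\Big)\le\exp\Big(-\frac14\sum_i(\mu_i/2-1)_+^2\Big)\le e^{-121k/4}.$$

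It follows that $P(W<k)\le2^{-k}$.

*Step 2: no label occupies much of $\Omega$.* Suppose that $\Omega'$ is nonempty, and evaluate the $\mu_i$ at one of its points. Under the uniform law on $\Omega$, the $Z_i$ are independent. Before reduction modulo $2^L$, each $Z_i$ is log-concave with variance

$$\sigma_i^2=\frac1{12B}\sum_{j\in I_i}(w_j/h)^2\ge4^{\mu_i}/3.$$

A log-concave density on the line with variance $\sigma^2$ is bounded by $1/\sigma$ [14]. By unimodality, the density after reduction is at most $2^{-L}+1/\sigma_i$. Since $\mu_i\le2L$, every point $z$ of the circle satisfies

$$Ee^{-\pi d(Z_i,z)^2}\le\min\{1,\ 2^{-L}+\sqrt3\,2^{-\mu_i}\}\le3\cdot2^{-\mu_i/2}.$$

The fraction $p_\nu$ of $\Omega$ with label $\nu$ is therefore bounded by

$$p_\nu\le P\big(d(Z,z_\nu)<r\big)\le e^{\pi k/4}3^k2^{-12k}\le2^{-9k}.$$

*Step 3: all boxes at once.* The fraction of $\Omega$ made up of lonely points of $\Omega'$ is a sum over labels of independent variables with values in $[0,p_\nu]$. Its mean is at most $2^{-k}$, and $\sum_\nu p_\nu^2\le2^{-9k}$. By Hoeffding's inequality, it exceeds $2^{1-k}$ with probability at most $\exp(-2^{7k})$.

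There are at most $\exp(11\log^2n)$ open boxes with corners on the grid of mesh $n^{-5}$, while $2^{7k}\ge\log^{42}n$. We can thus fix the pairs so that the bound $2^{1-k}$ holds for all grid boxes of volume at least $v$.

Since $v\ge n^{-2.4}$, every box of volume at least $2v$ contains a grid box that fills all but a fraction $4^{-q}$ of it. A point that is not lonely in the smaller box is not lonely in the larger one. Finally, the boxes of a partition that have volume below $2v$ fill at most $2\cdot4^{-q}$ of the cube. Adding these contributions proves (9.3).

### 9.3. The Resisting Function

Let $G_\nu$ be a centered Gaussian field on $\mathbb R^q$ with covariance

$$\prod_{j\le q}\frac{\sin\{\pi(x_j-y_j)/t_{\nu j}\}}{\pi(x_j-y_j)/t_{\nu j}}.$$

By (9.2), its values on any coset of $\mathcal L_\nu$ are independent standard normals. Lemma 9.1 applies with $a_j^2=\pi^2/(3t_{\nu j}^2)$. Put

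$$F=\sum_\nu\psi_\nu\tilde G_\nu.$$

At most one term is nonzero at each point. Hence $|F|\le1$ and $\operatorname{Lip}(F)\le C\sqrt k/h$, as required.

Let $x$ have label $\nu$, and let $O=(x+\mathcal L_\nu)\cap[0,1]^p$ have $M$ points. Each of the first $q$ coordinates takes at most $2/h$ values on $O$, and the others are constant. Thus $M\le n^C$, and boxes cut out at most $n^C$ subsets of $O$.

Write $f\in\mathcal G(T,K)$ as a sum of terms $\beta\mathbf 1_\Omega$, and delete those with $|\Omega\cap O|<2^k$. On $O$, this changes $f$ only at points that are lonely in one of the $T$ partitions. At most $J=\lfloor TM2^{-k}\rfloor$ terms remain.

By (S), the linear combinations of at most $J$ box indicators produce at most $n^{CJ}$ sign vectors $\sigma$ on $O$. Let $X_\nu(x)$ be the maximum of $M^{-1}\sum_{y\in O}\sigma(y)\tau(G_\nu(y))$ over these vectors. By (M),

$$EX_\nu(x)\le C\sqrt{T2^{-k}\log n}=o(1).$$

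Averaging over the sets $O$ preserves Lebesgue integrals, and $\psi_\nu$ is constant on each of them. By (9.3), every $f\in\mathcal G(T,K)$ therefore satisfies

$$\Gamma(F,f)\ge\sum_\nu\int\psi_\nu\Big\{|\tau(G_\nu)|-2|\tilde G_\nu-\tau(G_\nu)|-X_\nu\Big\}-2T(4^{1-q}+2^{1-k}).$$

The right side does not depend on $f$. Its last term tends to zero, because $T\le e^q$, $q\to\infty$ and $2^k\ge(T\log n)^6$. By (9.1), its expectation is at least $0.62/6-o(1)>1/10$. Some realization of $F$ therefore resists $\mathcal G(T,K)$.

### 9.4. The Case $q<64k_0$

Take $k=k_0$, a single label with $\psi\equiv1$, and the lattice $h\mathbb Z^q$, so that all spacings equal $h$. The hypotheses give $k\le21q$. A point satisfying (9.4) has at least $2^{26q}$ translates in its box and is not lonely, so (9.3) holds. Section 9.3 applies unchanged and gives $\operatorname{Lip}(F)\le C\sqrt q/h\le C\sqrt{k_0}/h$. ∎

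## 10. Proof of Lemma 3.4

Put $d=10+\lceil7\log T/\log q\rceil$, $k=10d$ and $B=\lfloor q/k\rfloor$. For large $n$ we have $k\le\log n$, and $B\ge q/(2k)\to\infty$. Choose disjoint blocks $I_1,\dots,I_k\subset\{1,\dots,q\}$ of size $B$, and now define

$$Z_i(x)=B^{-1/2}\sum_{j\in I_i}(2x_j-1).$$

The map $Z$ into $\mathbb R^k$ is 2-Lipschitz.

### 10.1. A Random Cube on Which the Forest Has Low Degree

Let $x$ be uniform, and put $\Sigma_i=\sum_{j\in I_i}\operatorname{sgn}(2x_j-1)$. In each block, choose uniformly $|\Sigma_i|$ of the coordinates that have the majority sign, and reflect them by $x_j\mapsto1-x_j$. Call the result $x'$.

The reflection reverses $\Sigma_i$. Given $|\Sigma_i|$, the two sign vectors of the block form a uniform ordered pair of coordinatewise comparable vectors with sums $|\Sigma_i|$ and $-|\Sigma_i|$, in either order. Thus $(x_{I_i},x'_{I_i})$ is exchangeable. These pairs are independent across blocks.

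For $\omega\in\{0,1\}^k$, let $x^\omega$ agree with $x'$ on the blocks with $\omega_i=1$, and with $x$ elsewhere. Every vertex $x^\omega$ is uniform, and the cube has the same law when viewed from any vertex. By Hoeffding's inequality, the event

$$\max_i|\Sigma_i|\le\sigma_0:=\sqrt{2B\log(200k)} \tag{10.1}$$

has probability at least $0.99$. This event is the same at every vertex.

Fix a partition into at most $n$ boxes. Let $D(x)$ count the coordinates $j\le q$ whose reflection alone takes $x$ out of its box. Condition on everything except the signs of $2x_j-1$, $j\le q$. The box containing $x$ then becomes a subcube of probability $2^{-D(x)}$. Hence

$$P\big(D(x)>4\log_2n\big)\le n^{-3}.$$

Fix an $x$ that satisfies (10.1) and $D(x)\le4\log_2n$. Each coordinate is reflected with probability at most $2\sigma_0/B$. The $k$ neighbors of $x$ in the cube leave its box independently, with probabilities that sum to at most $2D(x)\sigma_0/B$. The probability that at least $d$ of them leave is at most

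$$\Big(\frac{2eD(x)\sigma_0}{Bd}\Big)^d\le\Big(\frac{C\log n}{\sqrt q}\Big)^d\le(Cq^{-1/6})^d.$$

Take a union bound over the $2^k$ vertices and the $T$ partitions of a given $f\in\mathcal G(T,n)$. The total is

$$T2^k\{(Cq^{-1/6})^d+n^{-3}\}\le Tq^{-d/7}+n^{-1}=o(1).$$

On the cube, the indicator of a box is a product of functions of the individual $\omega_i$. If the box contains a vertex, the nonconstant factors correspond to the neighbors of that vertex outside the box. We conclude that, for each $f\in\mathcal G(T,n)$,

$$P\big(\omega\mapsto f(x^\omega)\text{ is a polynomial of degree at most }d\big)\ge0.98. \tag{10.2}$$

### 10.2. A Field Whose Signs Have High Degree

Let $G$ be a centered Gaussian field on $\mathbb R^k$ with covariance $\exp(-25|z-z'|^2/2)$, independent of the cube. Lemma 9.1 applies with $R=5\sqrt k$. Put $F=\tilde G\circ Z$, so that $\operatorname{Lip}(F)\le C\sqrt k$.

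The polynomials of degree at most $d$ on $\{0,1\}^k$ form a space of dimension at most $(ek/d)^d\le1.4^k$. By (S), the logarithm of the number of their sign vectors $\sigma$ is at most $(k+1)1.4^k$. Let $X$ be the maximum, over these vectors, of

$$2^{-k}\sum_\omega\sigma_\omega\,\tau\big(G(Z(x^\omega))\big). \tag{10.3}$$

Both constant sign vectors occur, so $X\ge0$.

Condition on the cube, and put $\varrho_i=\exp\{-25(Z_i(x)-Z_i(x'))^2/2\}$. Each variable (10.3) is centered. As a function of an underlying standard Gaussian vector, its squared Lipschitz constant is at most the average absolute covariance between two vertices. This average equals $\prod_i(1+\varrho_i)/2$. By Gaussian concentration, it is a variance proxy for (10.3).

Given $\Sigma_i$, the difference $Z_i(x)-Z_i(x')$ has mean $\Sigma_i/\sqrt B$ and variance $|\Sigma_i|/(3B)$. It therefore converges in law to $N(0,1)$, and $E\varrho_i\to26^{-1/2}<1/5$. By (M), Jensen's inequality and the independence of the blocks,

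$$EX\le\sqrt{2(k+1)\,1.4^k\,0.6^k}<0.01,$$

since $k\ge100$.

Every vertex is uniform, so (10.2) gives, for each realization of $G$ and every $f\in\mathcal G(T,n)$,

$$\Gamma(F,f)\ge\int\big\{|\tau(G)|-2|\tilde G-\tau(G)|\big\}\circ Z-E(X\mid G)-0.02.$$

The right side does not depend on $f$ and has mean at least $0.59$. Some realization of $F$ therefore resists $\mathcal G(T,n)$. ∎

## 11. Auxiliary Results

### 11.1. Proof of Lemma 2.1

Let $n^{1/4}\le u\le n^2$. We first bound the size of the sieve:

$$\text{on any $n$ points, $\mathcal F(u)$ lies in at most $e^{8u}$ subspaces of dimension at most }1+u/\log n. \tag{11.1}$$

Put $s=\lfloor u/\log p\rfloor$ and $J=\lfloor u/\log n\rfloor$. There are at most $(p+1)^s\le e^{2u}$ sets of coordinates. List the splits with parents before children. Each split divides a new root or an earlier node, along one of $s$ coordinates, in one of $n+1$ ways. There are at most $\{1+(2J+1)s(n+1)\}^J\le e^{6u}$ such lists. Each split adds one indicator to the span. This proves (11.1).

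Next, $\Pi(|S|>u/\log p)\le Ce^{-au}$. Given $T$, the Poisson draws satisfy $P(K^t-1=j)\le(\lambda/T)^j/j!$. The generating function of the total number of splits is therefore at most $e^{\lambda z}$, whatever the law of $T$. By Chernoff's bound, this number exceeds $j=u/\log n$ with probability at most $(e\lambda/j)^j\le e^{-u/5}$. For $u=A_0n\delta^2$ with $A_0$ large, we get $\Pi(\mathcal F(u)^c)\le e^{-4n\delta^2}$.

The log-likelihood ratio is $\ell(f)=n\langle\xi,f-f_0\rangle_n-n\|f-f_0\|_n^2/2$. Jensen's inequality on the ball $\|f-f_0\|_n\le\delta$ gives

$$\log\int e^\ell d\Pi\ge-\tfrac32n\delta^2+W,$$

where $W$ is centered Gaussian with variance at most $n\delta^2$. Hence $\int e^\ell d\Pi\ge e^{-3n\delta^2}$ except with probability $e^{-n\delta^2}$. Since $Ee^{\ell(f)}=1$, the complement of the sieve then contributes at most $e^{-n\delta^2}$ in expectation.

Enlarge each subspace in (11.1) by $f_0$. By Gaussian concentration, the projections of $\xi$ on all these subspaces have length at most $6\sqrt u$, except with probability $e^{-u}$. On this event, every $f\in\mathcal F(u)$ with $\sqrt n\|f-f_0\|_n\ge24\sqrt u$ has $\ell(f)\le-144u$. The lemma follows with $A=\max(A_0,24\sqrt{A_0})$. ∎

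### 11.2. Proof of Lemma 2.2

By (7.1), Lemma 2.1 applies with $\delta=2\eta$. The posterior therefore concentrates on $\mathcal F(u)$ with $u=4An\eta^2$.

By (11.1) and (S), this class has at most $e^{10u}$ sign vectors on any $n$ points. Symmetrization and (M) give

$$E\sup_{f\in\mathcal F(u)}\Big|\frac1n\sum_i\big(|F|-F\operatorname{sgn}f\big)(x_i)-\Gamma(F,f)\Big|\le C\eta.$$

Choose $\kappa_0$ so that $C\kappa_0\le1/40$. By the bounded differences inequality, the supremum is at most $1/20$ with probability tending to one. The lemma now follows from the pointwise bound $|f-\eta F|\ge\frac\eta2(|F|-F\operatorname{sgn}f)$. ∎

### 11.3. Proof of Proposition 5.1

Take $(k,m)=(q,\lceil n^{1/(2\alpha+q)}\rceil)$ if $q\le\log n$, and $(k,m)=(\lceil\log n/b_n\rceil,4)$ otherwise. Let $\Xi$ be the set of vectors in $\{-m,\dots,m\}^q$ with exactly $k$ nonzero entries. Then $|\Xi|\ge(2mq/k)^k$, and in the second case $2mq/k\ge e^{b_n}$. In both cases,

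$$|\Xi|\ge nm^{-2\alpha},\qquad(m\sqrt k)^{-\alpha}\gtrsim\rho_n.$$

Define

$$\phi(x)=|\Xi|^{-1/2}\big(\cos(2\pi\omega\cdot x)+\sin(2\pi\omega\cdot x)\big)_{\omega\in\Xi},\qquad G(x)=\zeta\cdot\phi(x),$$

where $\zeta$ is a standard Gaussian vector. We have $\int\phi\phi^\top=I/|\Xi|$. By the symmetries of $\Xi$, $|\phi(x)|=1$, and Lemma 9.1 applies with $a_j^2=4\pi^2m^2k/q$. Put $\eta=10^{-4}(m\sqrt k)^{-\alpha}$ and $f_0=\eta\tilde G$. By (7.3), $f_0\in\mathcal H(\alpha,q)$.

Let $v=\tau(\hat f/\eta)$ and

$$\sigma_n=\sup_{|w|\le1}\frac1n\sum_i|w\cdot\phi(x_i)|.$$

Symmetrization and contraction give $E\sigma_n\le|\Xi|^{-1/2}+2n^{-1/2}$.

Given the design, compare the joint law of $(\zeta,Y)$ with the law under which $Y$ is pure noise independent of $\zeta$. The Kullback–Leibler divergence is at most $n\eta^2/2$. Under the second law, given $v$, the variable $\langle v,G\rangle_n$ is centered Gaussian with variance at most $\sigma_n^2$. The variational inequality $E_PW\le\mathrm{KL}(P,Q)+\log E_Qe^W$, applied to multiples of this variable, yields

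$$E\langle v,G\rangle_n\le\eta\sqrt n\,E\sigma_n\le3\cdot10^{-4}.$$

On the other hand, Lemma 9.1 gives $E\langle\tilde G,G\rangle_n\ge0.68-0.1$. Since $E\|G\|_n^2=1$, Cauchy–Schwarz gives $E\|v-\tilde G\|_n^2\ge1/4$. This variable is at most 4, so it exceeds $1/8$ with probability at least $1/32$. Finally, $\|\hat f-f_0\|_n\ge\eta\|v-\tilde G\|_n$, and the supremum over $f_0$ is at least the average over $\zeta$. ∎
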